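# SCHEDULED IDLING WITH OVER-RELAXED STEPS MAKES THE DISTRIBUTED GRADIENT METHOD EXACT AND ACCELERATED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the distributed gradient method with idle nodes, in which every node stores a single vector. Only the working set and two scalar step sizes may change with time, and their schedule is chosen in advance. The costs are smooth and strongly convex, with condition number $\kappa\ge2$. We ask how many activations are needed to reach the exact minimizer to a small relative accuracy $\epsilon$.

When nodes idle independently with a common probability and the steps are short, the answer on every connected network is $\Theta(\kappa\log^2(1/\epsilon)/\log(1/\lambda_2))$ activations per node, where $\lambda_2$ is the second eigenvalue of the weight matrix. This order is attained with no idling at all. In contrast, every connected network with at least four nodes has a periodic idling schedule, with over-relaxed consensus steps, that needs only $O(\sqrt\kappa\log(\kappa/\epsilon))$ activations per node on average. For small $\epsilon$ and large dimension, no deterministic first order method has a better order, whatever its memory. Over-relaxation alone does not suffice: on networks with a sufficiently dense spectrum, independent idling with gradient steps in a prescribed range needs $\Omega(\log^2(1/\epsilon))$ iterations for any consensus step sizes.

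***Index Terms***— Distributed optimization, distributed gradient method, idling schedule, exact convergence, acceleration, lower bounds.

## 1. INTRODUCTION

In distributed optimization, $N$ networked nodes seek the minimizer $x^\star$ of the sum of their private convex costs. The distributed gradient method [2] is the simplest algorithm for this task, and it has two known defects. With a constant step size it converges only to a neighborhood of $x^\star$ [3], and its dependence on the condition number is not accelerated. The usual remedies add dual variables, gradient trackers, or momentum [4, 5, 6].

Jakovetić, Krklec Jerinkić, Krejić and Bajović [1] keep the update rule and instead control which nodes work; see also [7, 8]. Each node is active independently with a probability $p_k$ that grows to one. They show that the limit and, for a tuned schedule, essentially the rate are preserved. The savings are observed in simulations but are not quantified, and the limit is still not $x^\star$.

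In this paper, we ask how much the choice of working nodes can achieve when the target is $x^\star$ itself. For independent idling with short steps, we show that no choice of probabilities and step sizes improves on the best always-on schedule by more than a constant factor at high accuracy (Theorem 1 and Corollary 2). The number of activations grows as $\log^2(1/\epsilon)$, so convergence to $x^\star$ is never linear.

A structured idling schedule with over-relaxed consensus steps removes both defects. With one vector per node, the given weights, and one constant gradient step size, the method converges to $x^\star$ at Nesterov's rate, measured at the ends of periods (Theorem 3). A period costs $O(N)$ activations on every connected network with $N\ge4$. The reason is that idle nodes serve as memory. The momentum is held in the disagreement between one node and the others. More generally, the same update rule can run any first order method with predetermined coefficients whose vectors fit in the network (Theorem 4).

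We now comment on earlier work. Time-invariant linear methods need a second state per node to be exact [9], but that result does not cover schedules. Increasing the number of consensus rounds between gradient steps gives exactness with $O(\log^2(1/\epsilon))$ rounds [10]. Corollary 2 shows that this is optimal among short-step schedules with independent idling.

Finite-time averaging by time-varying weights is well known [11, 12], and our tree sweeps follow that idea. Alternating it with gradient steps reproduces plain gradient descent, and leaves no room for momentum. Long gradient steps improve plain gradient descent from $\kappa$ to about $\kappa^{0.79}$ [13]. To our knowledge, no earlier schedule for this update rule attains $\sqrt\kappa$ on non-quadratic costs. The accelerated recursion that we realize is Nesterov's [14].

Section 2 gives the model. Section 3 proves the lower bounds, and Section 4 constructs the schedules. Section 5 gives a two-node example with short steps, and Section 6 concludes.

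We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the usual norms on $\mathbb R^N$, $\mathbf 1$ for the vector of ones, and $\bar x$ for the average of the nodes' vectors. Throughout, $\ell=\ln(1/\epsilon)$, and the constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

## 2. MODEL AND IDLING SCHEDULES

**Optimization model.** The nodes minimize
$$\bar f(x)=\frac1N\sum_{i=1}^N f_i(x),\qquad x\in\mathbb R^d. \tag{1}$$
As in [1], each $f_i$ is twice continuously differentiable and $\mu I\preceq\nabla^2f_i\preceq LI$. We put $\kappa=L/\mu$ and assume $\kappa\ge2$.

**Network model.** The network is undirected and connected, with $N\ge2$ nodes, diameter $D$ and maximal degree $\Delta$. The weight matrix $W$ is symmetric, stochastic and positive definite. An off-diagonal entry is positive exactly when it corresponds to an edge. Let $\omega$ be the number of distinct edge weights. The weights simulated in [1] have $\omega\le\Delta$. Let $\lambda_2\in(0,1)$ be the second largest eigenvalue of $W$, and put $\tau=\ln(1/\lambda_2)$ and $\mathcal L=I-W$.

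**Time model and update rule.** At iteration $k$, the nodes in a set $S_k$ work, and the others keep their vectors. Let $\Omega_i^{(k)}$ be the set of working neighbors of $i$. Each $i\in S_k$ performs
$$x_i^{(k+1)}=x_i^{(k)}-\beta_k\sum_{j\in\Omega_i^{(k)}}W_{ij}\big(x_i^{(k)}-x_j^{(k)}\big)-\alpha_k\nabla f_i\big(x_i^{(k)}\big). \tag{2}$$
A *schedule* is a sequence $(S_k,\alpha_k,\beta_k)$, $0\le k<K$. It may depend on $W,\mu,L,\epsilon$, but not on the costs or the iterates. It uses $\sum_k|S_k|$ *activations*.

A schedule has *independent idling* if $\alpha_k,\beta_k$ are deterministic and each node belongs to $S_k$ with probability $p_k$, independently over nodes and iterations. The expected number of activations per node is then $\sum_kp_k$. This includes the case $p_k\equiv1$ of no idling. It also includes the first order method of [1], for which $\beta_k=1$ and $\alpha_k=\alpha/p_k$.

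A schedule has *accuracy* $\epsilon$ if, for all admissible costs and initial vectors,
$$\mathbb E\max_i\|x_i^{(K)}-x^\star\|\le\epsilon R,\qquad R=\max_i\|x_i^{(0)}-x^\star\|+\frac1\mu\max_i\|\nabla f_i(x^\star)\|. \tag{3}$$

## 3. DISTRIBUTED GRADIENT METHOD WITH INDEPENDENT IDLING

With unrestricted $\beta_k$, a schedule can annihilate the eigenvalues of $\mathcal L$ one at a time. A bound for such steps must therefore involve the spectrum. We say that $W$ has *resolution* $M$ if, for some $h>0$, every point of $[h,2h]$ is within $h/(4M^2)$ of an eigenvalue of $\mathcal L$ lying in $[h,2h]$.

**Theorem 1.** *Let $0<a\le1/2$ and $\epsilon\le(a/(40N))^{16}$. Consider a schedule with independent idling, accuracy $\epsilon$, and $0\le\mu\alpha_kp_k\le a$ for all $k$.*

*(a) If $0\le\beta_kp_k\le1$ for all $k$, then*
$$\sum_{k<K}p_k\ \ge\ \frac{\ell^2}{120\,a\,\tau}.$$

*(b) If $W$ has resolution $M$, then for arbitrary real $\beta_k$,*
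$$K\ \ge\ \min\Big\{M,\ \frac{\ell^2}{700\,a}\Big\}.$$

The proof uses a cost that turns disagreement of either sign into a bias of one sign. Such errors cannot cancel. Almost all gradient steps in the final phase must therefore be taken very close to $x^\star$, and each of them then destroys this closeness.

*Proof.* It suffices to take $d=1$. Put $a_k=\mu\alpha_kp_k$ and $b_k=\beta_kp_k^2$, and stack the estimates in $x^{(k)}\in\mathbb R^N$. Write $f_i'=\mu\phi_i$, and let $\phi$ act componentwise. Since $S_k$ is independent of $x^{(k)}$,
$$\mathbb Ex^{(k+1)}=(I-b_k\mathcal L)\,\mathbb Ex^{(k)}-a_k\,\mathbb E\phi(x^{(k)}). \tag{4}$$

*Step 1: the final phase.* Take $\phi_i(x)=x$, and let $x^{(0)}$ be an eigenvector of $\mathcal L$ with $\|x^{(0)}\|_\infty=1$. Then $R=1$, and (3), (4) give
$$\Big|\prod_{k<K}(1-a_k-b_k\lambda)\Big|\le\epsilon\quad\text{for every eigenvalue }\lambda\text{ of }\mathcal L. \tag{5}$$
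Let $P_k=\prod_{j=k}^{K-1}(1-a_j)$, with $P_K=1$. Taking $\lambda=0$ in (5) gives $P_0\le\epsilon$. Let $k_0$ be the largest index with $P_{k_0}\le\sqrt\epsilon$, and let $A=\sum_{k=k_0}^{K-1}a_k$. For $0\le t\le1/2$ we have $e^{-2t}\le1-t\le e^{-t}$. Hence
$$P_k\ge\sqrt\epsilon/2\quad(k\ge k_0),\qquad \ell/4\le A\le\ell/2+1. \tag{6}$$

*Step 2: a one-sided cost.* Fix an eigenvalue $\lambda>0$ and an eigenvector $g$ with $\|g\|_\infty=1$. Its entries sum to zero. Define
$$\psi(x)=\begin{cases}0,&x\le0,\\ x^2/(2\epsilon),&0\le x\le\epsilon,\\ x-\epsilon/2,&x\ge\epsilon.\end{cases}$$
Take $\phi_i(x)=g_i+x+\psi(x)$ and $x^{(0)}=0$. These costs are admissible, since $f_i''$ is continuous with values in $[\mu,2\mu]$. Also $x^\star=0$ and $R=1$.

Let $m_k=\mathbb E\bar x^{(k)}$ and $\nu_k=\frac1N\sum_i\mathbb E\psi(x_i^{(k)})\ge0$. Averaging (4) over the nodes gives
$$m_{k+1}=(1-a_k)m_k-a_k\nu_k,\qquad m_0=0.$$
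Thus $m_k\le0$ for all $k$, and
$$\epsilon\ge|m_K|=\sum_{k<K}a_k\nu_kP_{k+1},\qquad |m_K|\ge P_k|m_k|.$$
By (6), $\sum_{k\ge k_0}a_k\nu_k\le2\sqrt\epsilon$, and $|m_k|\le2\sqrt\epsilon$ for $k\ge k_0$. Since $|x|\le2\psi(x)+\epsilon-x$ for all real $x$,
$$\sum_{k=k_0}^{K-1}a_k\,\mathbb E\|x^{(k)}\|_1\le N\sqrt\epsilon\,(4+3A)\le3N\ell\sqrt\epsilon. \tag{7}$$

Now set $y_k^\lambda=g^\top\mathbb Ex^{(k)}/\|g\|^2$. By (4),
$$y_{k+1}^\lambda=(1-b_k\lambda)y_k^\lambda-a_k+\xi_k^\lambda, \tag{8}$$
where $|y_k^\lambda|\le\mathbb E\|x^{(k)}\|_1$ and $|\xi_k^\lambda|\le2a_k\mathbb E\|x^{(k)}\|_1$. Here we used $\|g\|\ge1$ and $|x+\psi(x)|\le2|x|$.

We carry out this construction for each of the fewer than $N$ positive eigenvalues. The numbers $a_k,b_k,k_0$ are the same in every case. With $\delta=6N^2\ell\sqrt\epsilon$, (7) yields
$$\sum_{k=k_0}^{K-1}a_k\max_\lambda|y_k^\lambda|\le\delta,\qquad\max_\lambda\sum_{k=k_0}^{K-1}|\xi_k^\lambda|\le\delta. \tag{9}$$
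The assumption on $\epsilon$ gives $\ell\ge80$ and $e^{-\ell/8}\le(a/N)^2$. Also $216\ell\le e^{\ell/8}$ for $\ell\ge80$. Therefore
$$6\sqrt\delta\le a\,e^{-\ell/8}. \tag{10}$$

*Step 3: splitting the final phase.* Call $k\in[k_0,K)$ *good* if $\max_\lambda|y_k^\lambda|\le\sqrt\delta$. By (9) and (10), the sum of $a_k$ over the remaining indices in this range is at most $\sqrt\delta<a$.

Put $\sigma_k=\sum_{j=k_0}^{k-1}a_j$, and consider an interval $[t,t+2a)\subseteq[0,A]$. For the indices with $\sigma_k$ in this interval, the intervals $[\sigma_k,\sigma_{k+1})$ cover $[t+a,t+2a)$. Their $a_k$ thus sum to at least $a$, so one of these indices is good.

Choose a good index with $\sigma_k\in[3ja,3ja+2a)$ for each $j=0,\dots,n$, where $n=\lfloor A/(3a)\rfloor-1$. By (6),
$$n\ge\frac{\ell}{12a}-2\ge\frac{\ell}{15a}. \tag{11}$$
Consecutive chosen indices $k'<k''$ define $n$ disjoint blocks $J=\{k',\dots,k''-1\}$. For each block, let
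$$q_J(\lambda)=\sum_{j\in J}a_j\prod_{l\in J,\ l>j}(1-b_l\lambda).$$
Then $q_J(0)=\sigma_{k''}-\sigma_{k'}\ge a$. Unroll (8) over $J$. The two end values are at most $\sqrt\delta$ in absolute value, and the $|\xi_j^\lambda|$ sum to at most $\delta\le\sqrt\delta$. Together with (10), this gives, for every positive eigenvalue $\lambda$,
$$|q_J(\lambda)|\le\tfrac12\,q_J(0)\,e^{-\ell/8}\prod_{j\in J}\max\{1,|1-b_j\lambda|\}. \tag{12}$$

*Step 4: proof of (a).* Here $0\le b_j\le p_j\le1$. Take $\lambda=1-\lambda_2$. Then $\lambda_2^{\,b_j}\le1-b_j\lambda\le1$. The product in (12) equals one, while
$$q_J(\lambda)\ge q_J(0)\exp\Big(-\tau\sum_{j\in J}b_j\Big).$$
Hence $\sum_{j\in J}p_j\ge\ell/(8\tau)$ for every block. Summing over the blocks and using (11) proves (a).

*Step 5: proof of (b).* Suppose $K\le M$. For a polynomial $q$ of degree at most $M$, let $|q|_h$ be its maximal absolute value on $[h,2h]$. Markov's inequality states that $|q'|_h\le(2M^2/h)|q|_h$. By the definition of resolution, $|q|_h$ is therefore at most twice the maximum of $|q|$ over the eigenvalues in $[h,2h]$.

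Chebyshev's inequality for polynomial growth gives $|q(0)|\le T_{\deg q}(3)\,|q|_h\le6^{\deg q}|q|_h$, where $T_m$ is the Chebyshev polynomial of degree $m$. Applying both facts to (12), we obtain
$$\sum_{j\in J}\ln\big(6(1+2h|b_j|)\big)\ge\ell/8. \tag{13}$$

It remains to show that the $b_j$ cannot be large on average. Let $c\in[1/2,1]$, $b\in\mathbb R$ and $t=h|b|$. We claim that
$$\frac1h\int_h^{2h}\ln|c-b\lambda|\,d\lambda\ \ge\ \ln\frac{1+2t}{55}.$$
If $t\le1/8$, then $|c-b\lambda|\ge1/4$, which suffices. Otherwise $c-b\lambda$ ranges over an interval of length $t$. The mean of $\ln|\cdot|$ is smallest when this interval is centered at zero, where it equals $\ln(t/(2e))$. The claim follows because $1+2t\le10t$ and $20e<55$.

Apply the claim to each factor in (5). The polynomial in (5) is at most $2\epsilon\le1$ in absolute value on $[h,2h]$, so
$$\prod_{k<K}(1+2h|b_k|)\le55^K.$$
Summing (13) over the blocks now gives $K\ln330\ge n\ell/8$. With (11), this proves (b). ∎

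Part (a) is tight for short gradient steps. The matching schedule is the multi-round scheme of [10].

**Corollary 2.** *Let $\epsilon\le\min\{(40N\kappa)^{-16},\lambda_2\}$. Consider all schedules with independent idling, accuracy $\epsilon$, $0\le\alpha_kp_k\le1/L$ and $0\le\beta_kp_k\le1$. The infimum of their expected number of activations per node is $\Theta(\kappa\ell^2/\tau)$. This order is attained with $p_k\equiv1$.*

*Proof.* The lower bound is Theorem 1(a) with $a=1/\kappa$. For the upper bound, keep all nodes active. Repeat a cycle of one iteration with $(\alpha_k,\beta_k)=(1/L,0)$ and $n=\lceil\ln(2\sqrt N/\epsilon)/\tau\rceil$ iterations with $(\alpha_k,\beta_k)=(0,1)$.

Let $e=\max_i\|x_i-x^\star\|$. After the gradient step, the error at node $i$ is a vector of norm at most $(1-1/\kappa)e$, minus $\nabla f_i(x^\star)/L$. The latter vectors sum to zero and have norm at most $R/\kappa$. One cycle therefore gives
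$$e^+\le(1-1/\kappa)e+\sqrt N\lambda_2^{\,n}R/\kappa.$$
Hence $\lceil\kappa\ln(2/\epsilon)\rceil$ cycles suffice. ∎

Part (b) applies even to very well connected networks. Let $\mathcal L_C$ be the Laplacian of the $N$-cycle, and take
$$\mathcal L=\tfrac14\big(I-\mathbf1\mathbf1^\top/N\big)+\tfrac1{16}\mathcal L_C.$$
The positive eigenvalues are $\frac14+\frac18(1-\cos(2\pi j/N))$, $1\le j<N$. This network has diameter one and spectral gap at least $1/4$. It has resolution $M$ whenever $N\ge4\pi M^2$. For fixed $a$ and small $\epsilon$, choosing $N$ of order $\ell^4/a^2$ thus forces $\Omega(\ell^2/a)$ iterations, whatever the $\beta_k$.

## 4. DISTRIBUTED GRADIENT METHOD WITH SCHEDULED IDLING

Assume $N\ge4$. Fix a breadth-first spanning tree $T$, whose diameter is at most $2D$. Choose a leaf $s$ of $T$, and root the tree $T'=T-s$ at one of its leaves $r$. Let $r'$ be the only child of $r$, and let $u$ be a node outside $\{r,r',s\}$.

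A *gradient step* is an iteration of (2) with $\beta_k=0$ and $\alpha_k=\alpha$. All other operations below have $\alpha_k=0$, so they preserve the sum of the nodes' vectors.

**Move.** For $t\ge0$, $\mathrm{Move}(i,j,t)$ performs
$$(x_i,x_j)\leftarrow\big(x_i+t(x_j-x_i),\ x_j+t(x_i-x_j)\big).$$
For adjacent nodes, this is one iteration with $S_k=\{i,j\}$ and $\beta_k=t/W_{ij}$. The value $t=1$ swaps the vectors. For nodes at distance $n$ in $T$, we swap the vector of $i$ along the path until it is next to $j$, make the move, and undo the swaps. This takes $2n-1$ iterations and restores all intermediate nodes.

**Copy.** For distinct nodes $i,j,l$, $\mathrm{Copy}(i\leftarrow j;\,l)$ is the sequence
$$\mathrm{Move}(i,l,\tfrac12),\quad\mathrm{Move}(l,j,2),\quad\mathrm{Move}(i,l,\tfrac12),\quad\mathrm{Move}(l,j,1).$$
With $m=(x_i+x_l)/2$ and $c=x_j$, the triple $(x_i,x_l,x_j)$ becomes, in turn,
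$$(m,m,c),\quad(m,\,2c-m,\,2m-c),\quad(c,\,c,\,2m-c),\quad(c,\,2m-c,\,c).$$
Thus $i$ receives the vector of $j$, node $j$ is unchanged, and $l$ absorbs the difference $x_i-x_j$.

**Sweep.** This operation makes two passes over $T'$.

- For depths $h=1,2,\dots$, each non-leaf node $i$ at depth $h$ performs $\mathrm{Copy}(i\leftarrow\text{parent};\ \text{one child})$.
- For depths $h$ from the largest down to $2$, each node $i$ at depth $h$ performs $\mathrm{Copy}(i\leftarrow\text{grandparent};\ \text{parent})$.

After the first pass, all non-leaf nodes hold $x_r$. In the second pass, a grandparent still holds $x_r$ when it is used. At the end, every node of $T'$ except $r'$ holds $x_r$. Node $s$ is untouched, and $x_{r'}$ is determined by conservation of the sum.

Each copy in a sweep involves a three-node path and at most eight iterations with two working nodes. A sweep therefore uses at most $24N$ activations and $O(N)$ iterations.

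The copies at one depth can be done in any order, and they can be parallelized. A node belongs to at most $\Delta^2$ of their triples. Greedy coloring with $O(\Delta^3)$ colors therefore makes triples of the same color disjoint and non-adjacent in the network. Their moves can run simultaneously, in at most $\omega$ groups of equal edge weight. Hence a sweep also fits in $O(\omega\Delta^3D)$ iterations.

**Distribute and Average.** *Distribute* is a sweep followed by $\mathrm{Copy}(r'\leftarrow r;\,s)$. From any state it produces
$$x_i=y\quad(i\ne s),\qquad x_s=y+N(z-y), \tag{14}$$
where $y$ is the previous vector of $r$ and $z$ is the network average. *Average* consists of Distribute, $\mathrm{Move}(r,s,1/N)$, and Distribute. The move places $z$ at $r$, so all nodes end with $z$.

We now give the schedule. Its parameters are
$$\theta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\alpha=\frac1{L(1-\theta)},\qquad t_1=\frac{1-\theta^2}{N-1+\theta},\qquad t_2=\frac{1-\theta}N.$$

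**Algorithm 1**

(1) Initialization: run Average.

(2) All nodes except $r$ and $s$ take a gradient step. Run Sweep.

(3) For $j=s$ and then for $j=r$: run $\mathrm{Move}(j,u,1)$; let $j$ take a gradient step; run $\mathrm{Move}(j,u,1)$ and $\mathrm{Copy}(u\leftarrow r;\,r')$.

(4) Run $\mathrm{Move}(r,r',t_1)$ and $\mathrm{Move}(r,s,t_2)$.

(5) Run Distribute. This ends a period. Return to step (2), or run Average and stop.

Every iteration has the form (2) with $\alpha_k\in\{0,\alpha\}$ and $\beta_k\ge0$. The move with $t=2$ is the only consensus step that is not a convex combination. For $\kappa\ge3$ we have $\mu\alpha\le1/2$, so the gradient step lies in the range allowed by Theorem 1.

**Theorem 3.** *Consider Algorithm 1 on any connected network with $N\ge4$, from arbitrary initial vectors. If it stops after $n\ge1$ periods, then every node satisfies*
$$\|x_i-x^\star\|\le3\kappa\,e^{-n/(2\sqrt\kappa)}\,\|\bar x^{(0)}-x^\star\|. \tag{15}$$
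*If it continues, (15) holds at the end of period $n$ for all $i\ne s$, and for $s$ with an extra factor $2N$. Each period uses one gradient evaluation per node, $O(N)$ activations, and $O(\min\{N,\omega\Delta^3D\})$ iterations.*

*In particular, accuracy $\epsilon$ takes $O(N\sqrt\kappa\log(\kappa/\epsilon))$ activations. These statements hold even if only $\bar f$ is $\mu$-strongly convex and $L$-smooth.*

*Proof.* Suppose that a period starts in state (14), and put $G=\nabla\bar f(y)$.

In step (2), every node that takes a gradient step holds $y$. After the sweep,
$$x_{r'}=y-\alpha\sum_{i\ne r,s}\nabla f_i(y),$$
the other nodes of $T'$ hold $y$, and $x_s$ is unchanged.

In step (3), node $j$ borrows $y$ from $u$, takes its step, and hands the result back to $u$. This restores its own vector. The copy then adds $-\alpha\nabla f_j(y)$ to $x_{r'}$ and resets $u$ to $y$. After step (3), therefore,
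$$x_{r'}-y=-N\alpha G,\qquad x_s-y=N(z-y),\qquad x_r=y.$$

Step (4) sets $x_r=y+(1-t_2)t_1(x_{r'}-y)+t_2(x_s-y)$, and $(1-t_2)t_1=(1-\theta^2)/N$. Only gradient steps change the network average. Hence step (5) returns to the form (14), with
$$y^+=\theta y+(1-\theta)z-\frac{1+\theta}{L}G,\qquad z^+=z-\alpha G. \tag{16}$$

Index the periods by $n$. Put $w_0=y_0=z_0=\bar x^{(0)}$ and $w_{n+1}=y_n-\nabla\bar f(y_n)/L$. By (16), $y_n=\theta w_n+(1-\theta)z_n$ for all $n$. Substituting this in the recursion for $z_n$ gives
$$(1-\theta)z_{n+1}=w_{n+1}-\theta w_n,\qquad y_{n+1}=w_{n+1}+\theta(w_{n+1}-w_n).$$
This is Nesterov's constant-momentum method. For a $\mu$-strongly convex and $L$-smooth function, it satisfies [14], [15, Theorem 3.18]
$$\bar f(w_n)-\bar f(x^\star)\le\frac{\mu+L}2\,e^{-n/\sqrt\kappa}\,\|w_0-x^\star\|^2.$$
Consequently $\|w_n-x^\star\|\le\sqrt{\kappa+1}\,e^{-n/(2\sqrt\kappa)}\|w_0-x^\star\|$.

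Since $(1+\theta)/(1-\theta)=\sqrt\kappa$, the error of $z_n$ is at most $\sqrt\kappa$ times the larger of the errors of $w_n$ and $w_{n-1}$. This gives (15) for $z_n$. It follows for $y_n$, which is a convex combination of $w_n$ and $z_n$. The bounds for the nodes now follow from (14), and from the fact that Average leaves $z_n$ at every node.

A period consists of two sweeps, three gradient iterations, and $O(1)$ moves over distances at most $2D$. This gives the stated costs. The cost of Average is of the same order. ∎

Theorem 3 is optimal in the following sense. In sufficiently large dimension, and for $\kappa$ above an absolute constant, every deterministic method needs $\Omega(N\sqrt\kappa\log(1/\epsilon))$ local gradient evaluations once $\epsilon$ is below a fixed power of $1/\kappa$ [16]. Algorithm 1 meets this bound with all of its activations counted, including those spent on communication.

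When only $\bar f$ is assumed to have condition number $\kappa$, black-box first order procedures need $\Omega(D\sqrt\kappa\log(1/\epsilon))$ rounds at high accuracy and in large dimension [5]. Algorithm 1 meets this bound as well when $\Delta$ and $\omega$ are bounded. Neither lower bound restricts the nodes' memory.

The same operations can run other methods. Define a *linear program of length $n$ with $m$ registers* as follows. It keeps vectors $v_1,\dots,v_m$, initially zero, and performs $n$ instructions of the forms
$$v_j\leftarrow v_j+c\,v_l,\qquad\qquad v_j\leftarrow v_j+c\,\nabla f_i(\bar x^{(0)}+v_l)\quad(j\ne l).$$
The indices and the real coefficients $c$ may be random, but do not depend on the costs.

**Theorem 4.** *If $N\ge m+4$, every such program can be executed by a schedule for (2) with $\alpha_k,\beta_k\ge0$. The schedule uses $O(D(N+n))$ activations and the same gradient evaluations as the program. At the end, all nodes but one hold $\bar x^{(0)}+v_1$.*

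*Proof.* Run Average. Then designate an origin node $o$, register nodes $1,\dots,m$, two scratch nodes $u,u'$, and a sink $s$. The origin keeps $\bar x^{(0)}$, and register $j$ keeps $\bar x^{(0)}+v_j$.

Suppose $x_u=x_b+v$, where $b\ne j$ is the origin or a register. For $c\le1$, the operations $\mathrm{Copy}(u'\leftarrow b;\,s)$ and $\mathrm{Move}(u,u',1-c)$ give $x_u=x_b+cv$. For $c>1$, do this twice, with factors $-1$ and $-c$. Then $\mathrm{Copy}(u\leftarrow b;\,j)$ adds $cv$ to register $j$.

Both instructions begin with $\mathrm{Copy}(u\leftarrow l;\,s)$. For the first, apply the preceding routine with $b=o$ and $v=v_l$. For the second, swap the vectors of $u$ and $i$, let $i$ take a gradient step, and swap back, omitting the swaps if $i=u$. Then apply the routine with $b=l$, $v=-\alpha\nabla f_i(x_l)$ and the factor $-c/\alpha$.

Each instruction uses $O(1)$ moves and hence $O(D)$ activations. Finally, copy register $1$ to every other node except $s$, with $s$ absorbing the differences. ∎

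For example, the Katyusha method [17] is such a program with $O(1)$ registers, when the term $\frac\mu2\|v\|^2$ is split off each cost. It reaches expected relative error $\epsilon$ with $n=O((N+\sqrt{N\kappa})\log(\kappa/\epsilon))$. For $N$ above an absolute constant, a random idling schedule therefore gives (2) this number of gradient evaluations, with $O(Dn)$ activations and one node excluded from the guarantee.

## 5. EXAMPLE

Idling can break the barrier of Corollary 2 without over-relaxation. Take two nodes with $W_{12}=1/3$, the value given by the weight rule simulated in [1]. Let $\alpha=1/L$, and repeat four iterations:

1. Node 1 works alone and takes a gradient step.
2. Both nodes work, with $(\alpha_k,\beta_k)=(0,1)$.
3. Node 2 works alone and takes a gradient step.
4. Both nodes work, with $(\alpha_k,\beta_k)=(0,1)$.

Put $v=\alpha\nabla f_1(x^\star)=-\alpha\nabla f_2(x^\star)$. The deviations $(x_1-x^\star,\,x_2-x^\star)$ have the periodic orbit
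$$(0,\tfrac v2)\to(-v,\tfrac v2)\to(-\tfrac v2,0)\to(-\tfrac v2,v)\to(0,\tfrac v2).$$
On this orbit, each node is exactly at $x^\star$ when it evaluates its gradient, although the nodes need never agree.

Each half period contracts the distance between two trajectories, measured by the maximum over the nodes, by the factor $1-1/(3\kappa)$. The orbit is therefore approached linearly. A final step of size $\alpha/2$ at node 1 takes the orbit to $(-v/2,v/2)$. Each further consensus iteration divides these deviations by three, and none of these final operations increases distances.

Accuracy $\epsilon$ is thus reached in $O(\kappa\ell)$ iterations. By Corollary 2, independent idling with the same step size bounds needs $\Theta(\kappa\ell^2)$ activations per node.

## 6. CONCLUSION

We determined what idling can contribute to the distributed gradient method when the goal is the exact minimizer. With short steps, independent idling saves at most a constant factor at high accuracy, and the cost grows as $\log^2(1/\epsilon)$. A periodic idling schedule with over-relaxed consensus steps gives exact, accelerated convergence on every connected network with at least four nodes. It needs no additional memory, and its activation count has the optimal deterministic order.

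The schedule requires a spanning tree and knowledge of $N$, $\mu$ and $L$. The lower bounds do not cover step sizes chosen from the iterates, or the Hessian-scaled method of [1]. It remains open which networks, beyond the example of Section 5, admit linear convergence to $x^\star$ with $0\le\beta_k\le1$.
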